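# Orthogonal martingale bases for the Longstaff–Schwartz algorithm: Five slow Lévy models and a fast one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasserman and Yu [*Ann. Appl. Probab.* **14** (2004) 2090–2119] and Gerhold [*Ann. Appl. Probab.* **21** (2011) 589–608] studied the worst-case error of the Longstaff–Schwartz algorithm with exact Gram matrices, using polynomials that are martingales and are orthogonal at all times. We determine how far this setting extends when the basis functions are arbitrary and may change with their number $K$. We consider Lévy processes that have densities or live on a lattice, and that satisfy a mild tail condition (a finite mean suffices). Exactly six types admit asymptotically complete systems of this kind: the five Lévy–Meixner processes and the Cauchy process. For the first five, every such system requires a number $N$ of paths that is at least exponential in $K$. For the Cauchy process we construct systems that allow any $K=o(\sqrt N)$. No martingale basis that is orthonormal at the regression date does better.

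## 1. Introduction

Monte Carlo pricing of an option with early exercise requires estimates of conditional expectations. The algorithm of Longstaff and Schwartz [11] obtains them by regression on $K$ basis functions over $N$ simulated paths. Clément, Lamberton and Protter [2] proved convergence when $N$ and $K$ tend to infinity one after the other. When they grow together, polynomially many paths suffice if the state space is bounded (Stentoft [17]) or the estimates are truncated (Zanger [20]).

Without truncation, the known worst-case results are much less favorable. For Brownian motion and Hermite polynomials, Glasserman and Yu [4] showed that $K$ can only be of order $\log N$; see also Kim [7]. Gerhold [3] turned to the Poisson, Gamma, Pascal and Meixner processes, reported the rate $\log N/\log\log N$, and attributed the slow convergence to the tails of the underlying. He used the Lévy–Meixner systems of Schoutens and Teugels [15, 16], whose members are martingales and are orthogonal at every date.

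This list of five processes goes back to Meixner's classification [12] of orthogonal polynomials of Sheffer type. It reappears in the characterizations by Laha and Lukacs [9] and Morris [13], which presuppose a finite variance. Szabłowski [18] studies orthogonal martingales of Lévy processes, again for polynomials and with all moments finite. Holtz [5] gives a recent account of the conditional expectation operators in the Meixner case. The algorithm, however, does not require polynomials. One may therefore hope that other orthogonal martingales cover more models, or give better rates in the known ones.

We settle both points for Lévy processes that have densities or live on a lattice, under a tail condition weaker than a finite mean. Apart from the five known types, exactly one admits orthogonal martingale systems that become dense, namely the Cauchy process. For the five known types, no orthogonal martingale system permits more than $O(\log N)$ basis functions. For the Cauchy process, which has by far the heaviest tails of the six, the critical rate is $\sqrt N$.

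Section 2 fixes the setting, and Section 3 presents the systems. The classification is proved in Section 4. The main step is to show that orthogonality at all times forces a polynomial regression identity, even though neither polynomials nor finite variances are assumed. Section 5 contains the single-period rates. Section 6 shows that the Cauchy systems also give the true price, at a polynomial rate, for bounded payoffs and any fixed number of exercise dates.

## 2. The algorithm and orthogonal martingale systems

Let $X$ be a nondeterministic real Lévy process with Gaussian variance $\sigma^2$ and Lévy measure $\nu$. Write $\mu_t$ for the law of $X_t$, and
$$\mathbf E[e^{iuX_t}]=e^{t\kappa(u)},\qquad \eta=-\operatorname{Re}\kappa .$$
Since basis functions will be arbitrary, it does not matter whether the underlying is $X_t$ or $S_0e^{X_t}$. The processes $aX_{ct}+bt$ with $a\ne0$ and $c>0$ are said to have the same *type* as $X$. Passing to one of them only relabels states and dates. Interest rates are zero.

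Fix a horizon $T>0$. Let $\mathcal M$ be the space of complex functions $f$ for which $f(t,X_t)$, $0\le t\le T$, is a square integrable martingale. Put
$$\langle f,g\rangle_t=\mathbf E\big[f(t,X_t)\overline{g(t,X_t)}\big],\qquad \|f\|_t^2=\langle f,f\rangle_t .$$
We identify $(\mathcal M,\|\cdot\|_T)$ with $L^2(\mu_T)$. The exponential martingales $e_u(t,x)=e^{iux-t\kappa(u)}$, $u\in\mathbb R$, span a dense subspace.

Let $0=t_0<t_1<\dots<t_m\le T$ be the exercise dates, with $m\geq2$. We use the following terms.

- A *martingale basis* of size $K\ge1$ consists of real functions $\psi_0\equiv1,\psi_1,\dots,\psi_K\in\mathcal M$ that are orthonormal at time $t_1$.
- It is an *orthogonal martingale system* if $\langle\psi_j,\psi_k\rangle_t=0$ for all $j\ne k$ and all $t\in[0,T]$.
- A sequence of such systems is *complete* if the distance from each $f\in\mathcal M$ to the span of the $l$th system tends to zero as $l\to\infty$. The systems need not be nested.

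For orthogonal systems, the normalization at $t_1$ is no restriction. Indeed, by (4.1) below, a nonzero element of $\mathcal M$ has positive norm at every $t>0$.

Given payoffs $h_n$, the option values are $V_m=h_m$ and $V_n=\max\{h_n,C_n\}$, where $C_n(x)=\mathbf E[V_{n+1}(X_{t_{n+1}})\mid X_{t_n}=x]$. We use the version of the algorithm analyzed in [3, 4], with exact Gram matrices and $N$ fresh paths at each date. For an orthogonal system it starts from $\hat V_m=h_m$ and computes
$$\hat C_n=\sum_{k=0}^K\frac{\psi_k(t_n,\cdot)}{\|\psi_k\|_{t_n}^2}\cdot\frac1N\sum_{i=1}^N\hat V_{n+1}\big(X^{(i)}_{t_{n+1}}\big)\psi_k\big(t_n,X^{(i)}_{t_n}\big),\qquad \hat V_n=\max\{h_n,\hat C_n\}.$$
At $n=0$, only the term $k=0$ is used.

In the single-period problem of [3, 4], we have $m=2$, and the final payoff is $h_\beta=\sum_k\beta_k\psi_k(t_2,\cdot)$. For any martingale basis, the vector $\beta$ has the unbiased estimator
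$$\hat\beta_k=\frac1N\sum_{i=1}^N h_\beta\big(X^{(i)}_{t_2}\big)\psi_k\big(t_1,X^{(i)}_{t_1}\big),$$
and $|\hat\beta-\beta|$ is the $L^2(\mu_{t_1})$ error of the continuation value. With $\Sigma=\sum_k\psi_k(t_1,\cdot)^2$, we obtain
$$\sup_{|\beta|=1}\mathbf E|\hat\beta-\beta|^2=\frac{\Lambda-1}{N},\qquad \Lambda:=\sup_{|\beta|=1}\mathbf E\big[h_\beta(X_{t_2})^2\,\Sigma(X_{t_1})\big].\tag{2.1}$$
Thus $\Lambda$ is the critical number of paths. Taking coordinate vectors for $\beta$, and using $\Sigma\ge1$ and Jensen's inequality, gives
$$\|\psi_k\|_{t_2}^2\le\Lambda,\qquad \mathbf E[\psi_k(t_1,X_{t_1})^4]\le\Lambda,\qquad (K+1)^2\le\mathbf E[\Sigma(X_{t_1})^2]\le(K+1)\Lambda.\tag{2.2}$$
In particular, $\Lambda\ge K+1\ge2$.

Table 1 summarizes what we prove. In estimates, $c$ and $C$ denote positive constants that may depend on the process and the dates, but never on the basis.

**Table 1.** *Orthogonal martingale systems under Assumptions A and B of Section 4*

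| Type of process | Complete sequence | Size $K$ for which (2.1) can tend to $0$ |
|---|---|---|
| Brownian, Poisson, Gamma, Pascal, Meixner | Exists | $O(\log N)$, for every system |
| Cauchy | Exists, but cannot be nested | $o(\sqrt N)$, and this is sharp |
| Any other | Does not exist | |

## 3. Lévy–Meixner systems and Cauchy systems

We first recall the five classical systems [15, 16]. The generating functions $G(z;t,x)=\sum_kQ_k(t,x)z^k$ in Table 2 define real polynomials $Q_k\in\mathcal M$ with
$$\langle Q_j,Q_k\rangle_t=d_k(t)\,\delta_{jk}.$$
They are complete, because $\mu_T$ has an exponential moment. The parameters satisfy $0<q<1$ and $0<\zeta<\pi$, and $(t)_k$ is the rising factorial. Our Meixner process runs at half the speed of the one in [3].

**Table 2.** *The classical systems*

| Process | $\mu_t$, up to a constant | $G(z;t,x)$ | $d_k(t)$ |
|---|---|---|---|
| Brownian | $e^{-x^2/(2t)}$ | $e^{zx-tz^2/2}$ | $t^k/k!$ |
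| Poisson | $t^x/x!$ | $(1+z)^xe^{-tz}$ | $t^k/k!$ |
| Gamma | $x^{t-1}e^{-x}$ | $(1-z)^{-t}e^{-xz/(1-z)}$ | $(t)_k/k!$ |
| Pascal | $(t)_xq^x/x!$ | $(1-z/\sqrt q)^x(1-z\sqrt q)^{-x-t}$ | $(t)_k/k!$ |
| Meixner | $e^{(2\zeta-\pi)x}\lvert\Gamma(t/2+ix)\rvert^2$ | $(1-ze^{i\zeta})^{-t/2+ix}(1-ze^{-i\zeta})^{-t/2-ix}$ | $(t)_k/k!$ |

The *spectrum* of $f=\sum_k\alpha_kQ_k\in\mathcal M$ is the set $\{k:\alpha_k\ne0\}$.

**Lemma 1.** *For the processes in Table 2, two elements of $\mathcal M$ are orthogonal at all times if and only if their spectra are disjoint.*

*Proof.* Sufficiency is clear. Conversely, suppose that $\sum_k\alpha_k\overline{\alpha'_k}\,d_k(t)=0$ on $[0,T]$. The series converges absolutely at $t=T$. If $d_k(t)=t^k/k!$, it is a power series, and we are done.

Otherwise, Gauss's product formula gives $|d_k(t)|=O((k+1)^{\operatorname{Re}t-1})$, locally uniformly in $t\in\mathbb C$, and $d_k(T)\asymp(k+1)^{T-1}$. The series is therefore analytic for $\operatorname{Re}t<T$, and it vanishes there. At $t=-l$, the terms with $k>l$ disappear, while $d_l(-l)\neq0$. Taking $l=0,1,2,\dots$ shows that all products $\alpha_k\overline{\alpha'_k}$ vanish. ∎

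Now let $X$ be the Cauchy process, so that $\kappa(u)=-|u|$ and $\mu_t$ has density $p_t(x)=t/(\pi(t^2+x^2))$. Choose a mesh $\varepsilon>0$ and an integer $J\ge1$. Put $K=2J$ and $\Omega=J\varepsilon$, and define
$$\phi_j=e_{j\varepsilon}-e_{(j-1)\varepsilon},\qquad b_j(t)=e^{2tj\varepsilon}(1-e^{-2t\varepsilon}).$$
The *Cauchy system* consists of the functions
$$1,\qquad \sqrt{2/b_j(t_1)}\,\operatorname{Re}\phi_j,\qquad \sqrt{2/b_j(t_1)}\,\operatorname{Im}\phi_j\qquad(1\le j\le J).\tag{3.1}$$

**Proposition 2.** *The functions (3.1) form an orthogonal martingale system. A sequence of these systems is complete if $\varepsilon\to0$ and $\Omega\to\infty$. The Cauchy process has no single infinite orthogonal martingale system with dense span.*

*Proof.* For $u,v\ge0$ we have
$$\langle e_u,e_v\rangle_t=e^{2t\min\{u,v\}},\qquad \langle e_u,e_{-v}\rangle_t=1.\tag{3.2}$$
Hence $\langle\phi_j,\phi_k\rangle_t=b_j(t)\delta_{jk}$ and $\langle\phi_j,\overline{\phi_k}\rangle_t=\langle\phi_j,1\rangle_t=0$. This is the first claim.

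The span contains $e_{j\varepsilon}$ for $|j|\le J$, and $u\mapsto e_u$ is continuous in $\mathcal M$. This gives the second claim.

Let $\chi_u$ be the indicator of the interval between $0$ and $u$. By (3.2), the map $e_u\mapsto(1,\chi_u)$ extends to a unitary map from $\mathcal M$ onto $\mathbb C\oplus L^2(2Te^{2T|\xi|}d\xi)$. Under this map, $\langle\cdot,\cdot\rangle_t$ has the weight $2te^{2t|\xi|}$. Fix $t\in(0,T)$. A nonconstant member $f$ of an infinite system with dense span would satisfy $\langle f,g\rangle_t=\lambda\langle f,g\rangle_T$ for some $\lambda$ and all $g\in\mathcal M$, as one checks on the members of the system. Its image $(0,\tilde f)$ would then satisfy $(te^{2t|\xi|}-\lambda Te^{2T|\xi|})\tilde f(\xi)=0$ almost everywhere, so $f=0$. ∎

Put $z=e^{i\varepsilon x}$ and $r=e^{-\varepsilon t}$. Then $\phi_j=r^{-j}z^{j-1}(z-r)$. The variable $e^{i\varepsilon X_t}$ has the density
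$$\pi_t(z)=\frac{1-r^2}{|z-r|^2}\ \ge\ \tanh(\varepsilon t/2)$$
with respect to normalized arc length. At a fixed time, the $\phi_j$ are thus Szegő's classical orthogonal polynomials for the Poisson kernel [19, Chapter XI]. If the system is normalized at time $t$, the sum of its squares equals
$$1+\sum_{j=1}^J\frac{2|\phi_j|^2}{b_j(t)}=1+\frac K{\pi_t(z)}.\tag{3.3}$$

## 4. Existence of complete sequences

### 4.1. Main result and first steps of the proof

**Assumption A (Density or lattice).** Either $X_t$ has a density for every $t>0$, or $X$ has the type of an integer-valued Lévy process.

**Assumption B (Tails).** The exponent $\kappa$ is locally absolutely continuous with $\kappa'\in L^2_{\rm loc}(\mathbb R)$, and it is continuously differentiable on $\{\eta>0\}$.

Assumption B holds whenever $\mathbf E|X_1|<\infty$, since then $\kappa\in C^1(\mathbb R)$. It also holds for all stable processes of index greater than $1/2$.

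**Theorem 3.** *Under Assumptions A and B, a complete sequence of orthogonal martingale systems exists if and only if $X$ has the type of the Cauchy process or of a process in Table 2. A single infinite system with dense span exists only in the latter case. It then consists of the $Q_k$, up to order and constant factors.*

In particular, Black–Scholes and geometric Meixner are the only models with a complete sequence among those satisfying Assumptions A and D of [3]. The variance Gamma and normal inverse Gaussian models have none.

The "if" part was shown in Section 3. The last two assertions follow from the first one, Proposition 2 and Lemma 1. Indeed, in an infinite system with dense span, each $k$ lies in the spectrum of exactly one member, so $Q_k$ is a multiple of that member.

It remains to prove the "only if" part. For the rest of this section, put $s=T/4$ and $t=2s$. We begin by describing the state space $I$.

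*Density case.* Here $\sigma>0$ or $\nu(\mathbb R)=\infty$. By [14, Theorem 24.10], after a change of drift and sign, one of two things happens. Either all $\mu_\tau$ with $\tau>0$ have support $\mathbb R$, or they all have support $[0,\infty)$ and $\nu$ is carried by $(0,\infty)$. Let $I$ be the interior of the support.

The density $p_t$ is locally bounded away from zero on $I$. To see this, fix $x\in I$. The density $p_{t/2}=p_{t/4}*p_{t/4}$ is lower semicontinuous, so it exceeds some $c>0$ on an open interval $U\subset x-I$. Then $p_t(x')\ge c\,\mu_{t/2}(x'-U)$, which is bounded below for $x'$ near $x$.

*Lattice case.* We may assume that $X$ is compound Poisson and that $\operatorname{supp}\nu$ generates the group $\mathbb Z$. Let $I$ be the additive semigroup generated by $0$ and $\operatorname{supp}\nu$. This is the set of atoms of $\mu_t$.

In both cases, the differences $\nabla_yF=F(\cdot+y)-F$, for $y\in\operatorname{supp}\nu$, are well defined on $\mu_t$-equivalence classes.

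Next we need the chaos expansion (Itô [6]; for its form with difference operators see Last and Penrose [10]). We derive what we use. In the Hilbert space $\mathfrak h=\mathbb C\oplus L^2(\nu)$, put $k_u=(i\sigma u,\ y\mapsto e^{iuy}-1)$. The Lévy–Khintchine formula gives
$$\|k_u\|^2=2\eta(u),\qquad \langle e_u,e_v\rangle_\tau=\exp(\tau\langle k_u,k_v\rangle).$$
Hence $e_u\mapsto k_u^{\otimes n}$ extends to a bounded linear map $f\mapsto f^{[n]}$ from $\mathcal M$ to $\mathfrak h^{\otimes n}$, and
$$\langle f,g\rangle_\tau=\sum_{n\ge0}\frac{\tau^n}{n!}\langle f^{[n]},g^{[n]}\rangle,\qquad 0\le\tau\le T.\tag{4.1}$$
Since $t<T$, the quadratic form
$$R_n(f)=\sum_{j\ge0}\frac{t^j}{j!}\|f^{[n+j]}\|^2$$
is continuous on $\mathcal M$.

The following lemma rests on Fréchet's difference equation, which Kühn and Schilling [8] use for a different martingale problem.

**Lemma 4.** *Let Assumption A hold, and let $n\geq1$. Suppose that $f_l\in\mathcal M$, that $R_n(f_l)\to0$, and that $f_l(t,\cdot)\to F$ in $L^1(\mu_t)$ on every bounded set. Then $F$ agrees $\mu_t$-almost everywhere with a polynomial of degree less than $n$.*

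*Proof.* For a finite sum $f=\sum\alpha_ue_u$, expanding the square shows that
$$R_n(f)=\int\Big\|\sum_u\alpha_ue_u(t,x)k_u^{\otimes n}\Big\|^2\mu_t(dx).$$
Projecting onto $L^2(\nu)^{\otimes n}$ and onto $\mathbb C^{\otimes n}$ gives, respectively,
$$\iint|\nabla_{y_1}\cdots\nabla_{y_n}f(t,x)|^2\,\mu_t(dx)\,\nu^{\otimes n}(dy)\le R_n(f),\qquad \sigma^{2n}\int|\partial_x^nf(t,x)|^2\mu_t(dx)\le R_n(f).$$
The first inequality extends to all of $\mathcal M$ by Fatou's lemma. If $\sigma>0$, the second one extends too, with weak derivatives, because $p_t$ is locally bounded below. In that case $F^{(n)}=0$ in the sense of distributions, and we are done.

Let $\sigma=0$. Another application of Fatou's lemma gives
$$\nabla_{y_1}\cdots\nabla_{y_n}F=0\quad\mu_t\text{-a.e., for }\nu^{\otimes n}\text{-almost all }y.\tag{4.2}$$
In the density case, $F\in L^1_{\rm loc}(I)$, and $\nu$ charges every punctured neighborhood of $0$. Divide (4.2) by $y_1\cdots y_n$ and let $y\to0$. This yields $F^{(n)}=0$ on $I$ in the sense of distributions.

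In the lattice case, (4.2) extends to all $y_j\in I$, since $\nabla_{y+y'}=\nabla_y+\nabla_{y'}+\nabla_y\nabla_{y'}$. On the span of the translates of $F$, every product of $n$ differences therefore vanishes. So the shifts $S_y=1+\nabla_y$ are invertible on this span, and they extend to a representation of $I-I=\mathbb Z$. Choose $a$ with $a,a+1\in I$. Then $S_1-1=(\nabla_{a+1}-\nabla_a)S_a^{-1}$ has vanishing $n$th power. Consequently,
$$F(y)=(S_1^yF)(0)=\sum_{j<n}\binom yj\big((S_1-1)^jF\big)(0),\qquad y\in I.\qquad∎$$

### 4.2. From orthogonality to quadratic regression

Orthogonal polynomial martingales become reversed martingales after rescaling; see [18]. The next lemma extracts a bound from the same mechanism, without polynomials.

**Lemma 5.** *Suppose that a complete sequence exists. Then for each $u\in\mathbb R$ there is $g_u\in\mathcal M$ with*
$$g_u(t,X_t)=\mathbf E[e^{iuX_s}\mid X_t],\qquad \|g_u^{[n]}\|^2\le(2\eta(u))^n\quad(n\ge1).$$

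*Proof.* On the span of the $l$th system, define a linear operator by
$$D_l\psi_k=\frac{\|\psi_k\|_s^2}{\|\psi_k\|_t^2}\,\psi_k .$$
The factors lie in $[0,1]$. By (4.1), orthogonality at all times implies that the vectors $\psi_k^{[n]}$ are pairwise orthogonal for each $n$. Hence, for $f$ and $g$ in this span,
$$\|(D_lf)^{[n]}\|\le\|f^{[n]}\|,\qquad \langle D_lf,g\rangle_t=\langle f,g\rangle_s.\tag{4.3}$$

Let $f=e^{s\kappa(u)}e_u$, so that $f(s,x)=e^{iux}$ and $\|f^{[n]}\|^2\le(2\eta(u))^n$. Choose $f_l$ in the $l$th span with $f_l\to f$. The sequence $D_lf_l$ is bounded in $\mathcal M$. Let $g_u$ be a weak limit point.

The norm bounds follow from (4.3) and weak lower semicontinuity. Approximating $e_v$ in the same way, we also get
$$\langle g_u,e_v\rangle_t=\langle f,e_v\rangle_s=\mathbf E\big[e^{iuX_s}\overline{e_v(t,X_t)}\big]\qquad(v\in\mathbb R).$$
This identifies the conditional expectation. ∎

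Put $Y=X_s$ and $Y'=X_t-X_s$. These variables are independent, with common characteristic function $\Phi=e^{s\kappa}$.

**Lemma 6.** *Let Assumptions A and B hold, and suppose that a complete sequence exists. Then $v(x)=\mathbf E[YY'\mid X_t=x]$ is well defined, and it agrees $\mu_t$-almost everywhere with a real polynomial of degree at most two.*

*Proof.* Let $a_j=\mu_s([j,j+1))$. Choose a Schwartz function $w\ge0$ with $w\ge1$ on $[-1,1]$ and with compactly supported Fourier transform $\hat w$. By Assumption B, both $\Phi\hat w$ and its derivative are square integrable. Hence $(1+|x|)(\mu_s*w)\in L^2(\mathbb R)$. Since $\mu_s*w\ge a_j$ on $[j,j+1)$, we obtain
$$\sum_j(1+j^2)a_j^2<\infty.\tag{4.4}$$
By the Cauchy–Schwarz inequality, this implies
$$\mathbf E|Y|^{1/4}<\infty,\qquad \sup_{k\in\mathbb Z}\mathbf E\big[|YY'|;\ k\le X_t<k+1\big]<\infty.\tag{4.5}$$
The first bound gives $\eta(u)=O(|u|^{1/4})$ as $u\to0$. The second shows that $v$ is well defined and locally $\mu_t$-integrable. By symmetry and $Y^2+Y'^2=X_t^2-2YY'$, the same holds for
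$$F(x):=\mathbf E[Y^2\mid X_t=x]=x^2/2-v(x).$$

Put $f_u=(2-g_u-g_{-u})/u^2$. By dominated convergence,
$$f_u(t,x)=\mathbf E\Big[\frac{2(1-\cos uY)}{u^2}\,\Big|\,X_t=x\Big]\longrightarrow F(x)\qquad(u\to0)$$
in $L^1(\mu_t)$ on bounded sets. For $n\ge1$, Lemma 5 gives
$$R_n(f_u)\le4u^{-4}(2\eta(u))^ne^{2t\eta(u)}.\tag{4.6}$$
This tends to zero for $n=17$. By Lemma 4, $F$ and $v$ are polynomials.

Suppose that $\deg v\ge3$. Then (4.5) gives $\mu_t([k,k+1))=O(|k|^{-3})$. Thus $X_t$ is integrable, and hence so is $Y$. It follows that $\mathbf E|v(X_t)|\le(\mathbf E|Y|)^2<\infty$. Therefore $X_t$ has a third moment, and $\eta(u)=O(u^2)$. Now (4.6) tends to zero already for $n=3$. So $\deg F\le2$, a contradiction. ∎

### 4.3. Identification of the process

We now follow the Fourier method of Laha and Lukacs [9], working with distributions because moments are not available.

Let $\rho(dx)=x\,\mu_s(dx)$. Then $\rho*\rho=v\mu_t$ and $\hat\rho=-i\Phi'$. Let $\rho_l$ be the restriction of $\rho$ to $[-l,l]$. By (4.4), $(\rho_l-\rho)*w\to0$ in $L^2$ for every Schwartz function $w$. Hence $\hat\rho_l\to-i\Phi'$ in $L^2_{\rm loc}$. By (4.5), $\rho_l*\rho_l\to\rho*\rho$ as tempered distributions. Passing to the limit gives
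$$-(\Phi')^2=v\Big(-i\frac d{du}\Big)\Phi^2.\tag{4.7}$$
Write $v(x)=v_2x^2+v_1x+v_0$ and $\omega=-i\kappa'$.

*The case $v_2\ne0$.* Equation (4.7) shows that $(\Phi^2)''\in L^1_{\rm loc}$, so $\kappa\in C^1$. Using (4.7) again gives $\kappa\in C^2$. Division by $\Phi^2=e^{t\kappa}$ yields
$$s^2\omega^2=v_2(t^2\omega^2-t\kappa'')+v_1t\omega+v_0 .$$
This is a Riccati equation with constant coefficients, so $\kappa$ is analytic at $0$. Thus $\ell(\theta)=\log\mathbf E[e^{\theta X_1}]$ is finite near $0$, and $\ell''$ is a real polynomial of degree at most two in $\ell'$.

In other words, $\mu_1$ generates a natural exponential family with quadratic variance function. By Morris [13], $\mu_1$ is an affine image of a normal, Poisson, Gamma, binomial, negative binomial or generalized hyperbolic secant (Meixner) law. Binomial laws are not infinitely divisible. The remaining laws are those of Table 2.

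*The case $v_2=0$.* Now $s^2\omega^2=v_1t\omega+v_0$ almost everywhere. Note that $\operatorname{Im}\omega=\eta'$. If the roots of this quadratic equation were real, then $\eta$ would vanish and $X$ would be deterministic. So the roots are $\alpha\pm i\gamma$ with $\gamma>0$. It follows that
$$\kappa(u)=i\alpha u-\eta(u),\qquad |\eta'|=\gamma\ \text{ a.e.}$$
The zeros of $\eta$ form a proper closed subgroup of $\mathbb R$, so there is a maximal interval $(0,u_0)$ on which $\eta>0$. By Assumption B, $\eta'$ is continuous there, and hence $\eta(u)=\gamma u$ on this interval. This forces $u_0=\infty$. As $\eta$ is even, we find $\kappa(u)=i\alpha u-\gamma|u|$, and $X$ has Cauchy type. Theorem 3 is proved. ∎

### 4.4. Side remark: The role of Assumption A

Assumption A cannot simply be omitted. Let $N_t$ and $N'_t$ be independent Poisson processes. The value of $X_t=N_t+\sqrt2N'_t$ determines both of them. Products of two Charlier polynomials therefore form a complete orthogonal martingale system for $X$.

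## 5. The single-period problem: Slow and fast convergence

### 5.1. Main results

Put $\Delta=t_2-t_1$, and recall from (2.1) that the worst-case mean square error is $(\Lambda-1)/N$. By Lemma 1, the five classical processes have many orthogonal martingale systems besides the polynomial ones. None of them is fast.

**Theorem 7.** *Let $X$ have the type of a process in Table 2. There is $c>0$ such that every orthogonal martingale system of size $K$ satisfies $\Lambda\ge e^{cK}$.*

**Theorem 8.** *Let $X$ be the Cauchy process.*

*(i) For $\varepsilon\le1\le\Omega$, the system (3.1) satisfies*
$$c\,K^2\,\frac{e^{2\Delta\Omega}}\Omega\le\Lambda\le C\,K^2\,\frac{e^{2\Delta\Omega}}\Omega .$$

*(ii) Every martingale basis of size $K$ satisfies $\Lambda\ge cK^2$, even if it is orthogonal only at $t_1$.*

*Consequently, given $K=K_N\to\infty$, there is a complete sequence of orthogonal martingale systems of sizes $K_N$ with vanishing error (2.1) if and only if $K_N=o(\sqrt N)$.*

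For the last assertion, take $J=\lceil K_N/2\rceil$, and let $\Omega\to\infty$ so slowly that $\Omega/J\to0$ and $K_N^2e^{2\Delta\Omega}/N\to0$. If $K_N$ is odd, delete the last function, which does not increase $\Lambda$. Necessity follows from (ii).

Theorems 3, 7 and 8 combine into a dichotomy. *Under Assumptions A and B, a complete sequence with $\log\Lambda=o(K)$ exists if and only if $X$ has Cauchy type.*

### 5.2. The lower bound in the Lévy–Meixner cases

We may assume that $\Lambda<\infty$. Write $\psi_j=\sum_k\alpha_{jk}Q_k$, and let $\mathcal S_j$ be the spectrum of $\psi_j$. By Lemma 1, these $K+1$ nonempty sets are disjoint, so one of them lies in $[K,\infty)$. In the Brownian and Poisson cases, (2.2) then gives $\Lambda\ge(t_2/t_1)^K$.

In the other three cases, the ratio $d_k(t_2)/d_k(t_1)$ grows only like $k^\Delta$, so this argument gives just a polynomial bound. We show instead that a function with moderate fourth moment cannot have a sparse spectrum. The tool is a quantitative relative of the Fabry–Pólya gap theorem. Its proof uses the classical interpolation of Taylor coefficients by an entire function; see [1].

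**Lemma 9.** *Let $0<\delta<1$ and $\tau>0$. There are constants $c_0,C_0>0$, depending only on $\delta$ and $\tau$, with the following property. Let $B\ge2$, and let $A(z)=\sum_ka_kz^k$ be analytic on $\{|z|<1\}\cup\{|z+1|<\delta\}$. Suppose that $|A(z)|\le(1-|z|)^{-\tau}$ on the first disc and $|A(z)|\le B$ on the second. If*
$$|a_n|\ge1/B\qquad\text{and}\qquad C_0\log B\le n\le B,$$
*then $a_k\ne0$ for at least $c_0n$ indices $k\in[n/2,3n/2]$.*

*Proof.* Put $\gamma=\delta/4$, and take $C_0$ so large that $1/n\le\gamma$. Let $\Gamma$ be the polygonal path with successive vertices
$$\gamma-i\pi,\quad\gamma-i(\pi-\gamma),\quad-\tfrac1n-i(\pi-\gamma),\quad-\tfrac1n+i(\pi-\gamma),\quad\gamma+i(\pi-\gamma),\quad\gamma+i\pi .$$
Its image under the exponential map winds once around $0$. The middle segment is mapped into the circle $|z|=e^{-1/n}$, and the other segments are mapped into the second disc. Hence the entire function
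$$f(\lambda)=\frac1{2\pi i}\int_\Gamma A(e^w)e^{-\lambda w}\,dw$$
satisfies $f(k)=a_k$ for integers $k\geq0$.

Let $\lambda=x+iy$ with $|\lambda-n|\le n/2$, so that $|y|\le x\le3n/2$. On the first and last segments,
$$\operatorname{Re}(-\lambda w)\le-\gamma x+\pi|y|\le(\pi-\gamma)|y|.$$
On the other segments, $\operatorname{Re}(-\lambda w)\le3/2+(\pi-\gamma)|y|$. Moreover, $|A(e^w)|\le\max\{B,(2n)^\tau\}$ on $\Gamma$. We conclude that
$$|f(\lambda)|\le B^Ce^{(\pi-\gamma)|y|}.$$

Jensen's formula on the disc with center $n$ and radius $r=\lfloor n/2\rfloor$ now gives
$$\sum_{0<|k-n|\le r,\ a_k=0}\log\frac r{|k-n|}\le C\log B+2r\Big(1-\frac\gamma\pi\Big).$$
Without the condition $a_k=0$, the sum would equal $2\log(r^r/r!)\ge2r-2\log(er)$.

Let $M$ be the number of omitted indices. We may assume $M\le r$. These indices contribute at most $2\log(r^M/M!)\le2M\log(er/M)$, which we read as $0$ if $M=0$. Therefore
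$$M\log\frac{er}M\ge\frac{\gamma r}\pi-C\log B\ge\frac{\gamma r}{2\pi},$$
provided that $C_0$ is large. Since $x\log(e/x)\to0$ as $x\downarrow0$, the ratio $M/r$ is bounded below. ∎

*Proof of Theorem 7 in the Gamma, Pascal and Meixner cases.* Define
$$A_j(z)=\mathbf E\big[\psi_j(t_1,X_{t_1})\,G(z;t_1,X_{t_1})\big].$$
For $|z|<1$ we have $A_j(z)=\sum_k\alpha_{jk}d_k(t_1)z^k$. The Cauchy–Schwarz inequality gives $|A_j(z)|\le(1-|z|^2)^{-t_1/2}$ there.

Near $z=-1$, the generating function has the form $a(z)e^{x\theta(z)}$, with $a$ and $\theta$ analytic. The value $\theta(-1)$ equals $1/2$, $-\frac12\log q$ and $-\zeta$, respectively. In each case, $2\theta(-1)$ is an endpoint of the domain of the moment generating function, and $\frac43\theta(-1)$ is an interior point. So for some $\delta\in(0,1)$,
$$\sup_{|z+1|<\delta}|G(z;t_1,\cdot)|\in L^{4/3}(\mu_{t_1}).$$
By Hölder's inequality and (2.2), $A_j$ is analytic on this disc and satisfies $|A_j|\le C\Lambda^{1/4}$ there.

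Next we find a coefficient that is not too small. Since $d_k(t_i)\asymp(k+1)^{t_i-1}$ for $i=1,2$, the normalization and (2.2) give
$$\sum_k\alpha_{jk}^2d_k(t_1)=1,\qquad \sum_k\alpha_{jk}^2d_k(t_1)(k+1)^\Delta\le C\Lambda .$$
Thus the indices with $k+1\le L:=(2C\Lambda)^{1/\Delta}$ carry at least half of the first sum. One of them, say $n_j$, contributes at least $1/(2L)$. As $d_{n_j}(t_1)\ge c/L$, the $n_j$th coefficient of $A_j$ has modulus at least $c/L$.

Recall that $\Lambda\ge2$. We may therefore apply Lemma 9 with $B=\Lambda^{C_1}$, for a sufficiently large constant $C_1$, to every $j$ with $n_j\ge C_0\log B$. For each such $j$ we get
$$\sum_{k\in\mathcal S_j\cap[1,2B]}\frac1k\ge\frac{2c_0}3 .$$
The spectra are disjoint, so there are $O(\log B)$ such indices $j$. The numbers $n_j\in\mathcal S_j$ are distinct, so there are also only $O(\log B)$ other indices. Hence $K\le C\log\Lambda$. ∎

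### 5.3. Moment bounds in the Cauchy case

*Proof of Theorem 8(i).* Write $\operatorname{av}$ for the average over one period $2\pi/\varepsilon$. The payoffs $h=h_\beta$ are the real trigonometric polynomials with this period and with frequencies at most $\Omega$. The continuation value is $g=h*p_\Delta$, and $|\beta|^2=\mathbf E[g(X_{t_1})^2]$.

Convolution with $p_\Delta$ preserves averages. So (3.3) gives the exact formula
$$\mathbf E\big[h(X_{t_2})^2\Sigma(X_{t_1})\big]=\mathbf E[h(X_{t_2})^2]+K\operatorname{av}(h^2).\tag{5.1}$$
Let $|\beta|=1$. The first term is at most $\max_jb_j(t_2)/b_j(t_1)\le(t_2/t_1)e^{2\Delta\Omega}$. By Parseval's identity and the lower bound on $\pi_{t_1}$,
$$\operatorname{av}(h^2)\le e^{2\Delta\Omega}\operatorname{av}(g^2)\le e^{2\Delta\Omega}\coth(\varepsilon t_1/2).$$
Since $K/\varepsilon=K^2/(2\Omega)$, the upper bound follows.

For the lower bound, put $L=\lceil1/\varepsilon\rceil\le J$, and choose $h$ so that
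$$g=\operatorname{Re}\sum_{j=J-L+1}^J(-z)^j,\qquad z=e^{i\varepsilon x}.$$
Then $\operatorname{av}(g^2)=L/2$. Where $\operatorname{Re}z\ge0$, we have $g^2\le4/|1+z|^2\le2$. Where $\operatorname{Re}z<0$, we have $\pi_{t_1}(z)\le2\varepsilon t_1$. Hence $|\beta|^2\le2+\varepsilon t_1L\le C$.

All frequencies of $g$ exceed $\Omega-1$, so $\operatorname{av}(h^2)\ge e^{2\Delta(\Omega-1)}L/2$. Insert this into (5.1) and divide by $|\beta|^2$. ∎

*Proof of Theorem 8(ii).* Assume $\Lambda<\infty$. Put $\mu=\mu_{t_1}$, $U_j=[j,j+1)$ and $w_j=\int_{U_j}\Sigma\,d\mu$, so that $\sum_jw_j=K+1$. Let $\psi$ be the vector of basis functions at time $t_1$, in the smooth version with components $\psi_k(t_2,\cdot)*p_\Delta$.

The Cauchy density satisfies $|p_\Delta'|\le p_\Delta/\Delta$. For $|\beta|=1$, the function $H=h_\beta^2*p_\Delta$ therefore varies on $U_j$ by a factor of at most $e^{1/\Delta}$, and $(\beta\cdot\psi')^2\le H/\Delta^2$. Also, $w_j\inf_{U_j}H\le\Lambda$ by (2.1). Since $\beta$ is arbitrary,
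$$|\psi'|^2\le C\Lambda/w_j\qquad\text{on }U_j .$$

Divide $U_j$ into $n$ equal intervals. Let $\Pi$ be the orthogonal projection of $\mathbb R^{K+1}$ onto the span of the values of $\psi$ at their midpoints. Orthonormality gives $\int|\Pi\psi|^2d\mu=\operatorname{rank}\Pi\le n$. Consequently,
$$w_j\le n+\int_{U_j}|(1-\Pi)\psi|^2d\mu\le n+\frac{C\Lambda\,\mu(U_j)}{w_jn^2}.$$
If $w_j\ge2$, the choice $n=\lfloor w_j/2\rfloor$ yields $w_j^4\le C\Lambda\mu(U_j)$. So in all cases
$$w_j\le2+C\Lambda^{1/4}(1+|j|)^{-1/2}.\tag{5.2}$$

Now put $R=\lceil4t_1\Lambda/(K+1)\rceil\le C\Lambda/K$. By (2.2) and the Cauchy–Schwarz inequality,
$$\int_{|x|\ge R}\Sigma\,d\mu\le\big((K+1)\Lambda t_1/R\big)^{1/2}\le(K+1)/2 .$$
Summing (5.2) over $|j|\le R$ thus gives
$$K\le C\big(R+\Lambda^{1/4}R^{1/2}\big)\le C\big(\Lambda/K+\Lambda^{3/4}K^{-1/2}\big).$$
Whichever term dominates, we obtain $K^2\le C\Lambda$. ∎

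## 6. The Cauchy process: The multi-period problem

The error (2.1) concerns payoffs in the span of the basis. We now verify that the Cauchy systems also price a fixed option at a polynomial rate, without truncating samples or estimates.

**Theorem 10.** *Let $X$ be the Cauchy process. Fix the dates $t_0<\dots<t_m$, and let the payoffs be measurable with $|h_n|\le B$. Put $\Delta_*=\min_n(t_{n+1}-t_n)$. If the algorithm uses the system (3.1) with $\varepsilon\le1\le\Omega$ and $N\ge K/\varepsilon$, then*
$$\mathbf E\big[(\hat V_0-V_0)^2\big]\le CB^2\big(\varepsilon+e^{-2\Delta_*\Omega}\big).$$
*In particular, the choices $\Omega=(\log N)/(4\Delta_*)$ and $J=\lfloor\sqrt{\Omega N/2}\rfloor$ give a mean square error of order at most $\sqrt{(\log N)/N}$.*

*Proof.* For $1\leq n<m$, let $\Pi_n$ be the projection onto the span of the system in $L^2(\mu_{t_n})$. Let $P_n:L^2(\mu_{t_{n+1}})\to L^2(\mu_{t_n})$ be the conditional expectation. Norms are taken in these spaces.

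We first bound the approximation error. Let $W$ be the function of period $2\pi/\varepsilon$ that agrees with $V_{n+1}$ on $[-\pi/\varepsilon,\pi/\varepsilon)$. The Cauchy tail gives $\|V_{n+1}-W\|^2\le CB^2\varepsilon$.

At time $t_{n+1}$, the function $W$ has an orthogonal expansion in $1,\phi_j,\overline{\phi_j}$, $j\ge1$. For $j>J$ we have $b_j(t_n)/b_j(t_{n+1})\le e^{-2\Delta_*\Omega}$. Hence $\|(1-\Pi_n)P_nW\|^2\le B^2e^{-2\Delta_*\Omega}$, and so
$$\|(1-\Pi_n)C_n\|^2\le CB^2\big(\varepsilon+e^{-2\Delta_*\Omega}\big).$$

Now condition on the paths used at later dates. Then $\hat C_n$ has mean $\Pi_nP_n\hat V_{n+1}$. Its squared bias is at most $\|\hat V_{n+1}-V_{n+1}\|^2+\|(1-\Pi_n)C_n\|^2$.

Let $\Sigma_n$ be the function (3.3) at time $t_n$. It has mean $K+1$, and $\sup\Sigma_n\le CK/\varepsilon\le CN$. The integrated conditional variance of $\hat C_n$ is therefore at most
$$\frac1N\int P_n(\hat V_{n+1}^2)\,\Sigma_n\,d\mu_{t_n}\le\frac{2B^2(K+1)}N+C\|\hat V_{n+1}-V_{n+1}\|^2 .$$

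Put $E_n=\mathbf E\|\hat V_n-V_n\|^2$. Since $|\hat V_n-V_n|\le|\hat C_n-C_n|$ and $K/N\le\varepsilon$, we arrive at
$$E_n\le CE_{n+1}+CB^2\big(\varepsilon+e^{-2\Delta_*\Omega}\big),\qquad E_m=0.$$
At $n=0$ the estimator is a sample mean, and $E_0\le E_1+2(B^2+E_1)/N$. Backward induction finishes the proof. ∎

## 7. Conclusion

The analysis of Gerhold [3] relies on basis functions that are both orthogonal and martingales. Under Assumptions A and B, this approach reaches exactly one Lévy process beyond the five that were known, however the functions are chosen. For those five, no choice of orthogonal martingales raises the critical rate above order $\log N$.

The sixth process shows that unbounded support and heavy tails do not by themselves cause slow convergence in this framework. Its critical rate is $\sqrt N$, and it is attained by bounded basis functions that change with $K$. Since $e^{X_t}$ is not integrable, the example concerns options on a Cauchy state variable rather than an exponential Lévy stock model.

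Two questions remain. We do not know whether Assumption B can be removed from Theorem 3. Also, Theorems 3 and 7 use orthogonality on a whole time interval, and we do not know what happens if it is required only at finitely many exercise dates.

## References

[1] Bieberbach, L. (1955). *Analytische Fortsetzung*. Springer, Berlin.

[2] Clément, E., Lamberton, D. and Protter, P. (2002). An analysis of a least squares regression method for American option pricing. *Finance Stoch.* **6** 449–471.

[3] Gerhold, S. (2011). The Longstaff–Schwartz algorithm for Lévy models: Results on fast and slow convergence. *Ann. Appl. Probab.* **21** 589–608.

[4] Glasserman, P. and Yu, B. (2004). Number of paths versus number of basis functions in American option pricing. *Ann. Appl. Probab.* **14** 2090–2119.

[5] Holtz, O. (2026). The marvelous Meixner polynomials: Second kind, first class. arXiv:2611.01422.

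[6] Itô, K. (1956). Spectral type of the shift transformation of differential processes with stationary increments. *Trans. Amer. Math. Soc.* **81** 253–263.

[7] Kim, J. G. (2017). On the convergence of the quasi-regression method: Polynomial chaos and regularity. *J. Appl. Probab.* **54**.

[8] Kühn, F. and Schilling, R. L. (2021). For which functions are $f(X_t)-\mathbb Ef(X_t)$ and $g(X_t)/\mathbb Eg(X_t)$ martingales? arXiv:2107.11974.

[9] Laha, R. G. and Lukacs, E. (1960). On a problem connected with quadratic regression. *Biometrika* **47** 335–343.

[10] Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150** 663–690.

[11] Longstaff, F. A. and Schwartz, E. S. (2001). Valuing American options by simulation: A simple least-squares approach. *Rev. Financ. Stud.* **14** 113–147.

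[12] Meixner, J. (1934). Orthogonale Polynomsysteme mit einer besonderen Gestalt der erzeugenden Funktion. *J. London Math. Soc.* **9** 6–13.

[13] Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* **10** 65–80.

[14] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press, Cambridge.

[15] Schoutens, W. (2000). *Stochastic Processes and Orthogonal Polynomials*. Lecture Notes in Statistics **146**. Springer, New York.

[16] Schoutens, W. and Teugels, J. L. (1998). Lévy processes, polynomials and martingales. *Comm. Statist. Stochastic Models* **14** 335–349.

[17] Stentoft, L. (2004). Convergence of the least squares Monte Carlo approach to American option valuation. *Manag. Sci.* **50** 1193–1203.

[18] Szabłowski, P. J. (2012). Lévy processes, martingales, reversed martingales and orthogonal polynomials. arXiv:1212.3121.

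[19] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

[20] Zanger, D. Z. (2013). Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. *Finance Stoch.* **17** 503–534.
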